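# THE VALUE OF RANDOMNESS IN ELICITING CONSENSUS LOTTERIES WITH BOUNDED ADAPTIVITY

Claude

*Autonomous unpublished manuscript*

## Abstract

When stakeholders can be consulted only a few times, random choices make unanimous approval cheaper to elicit. We ask how much each random bit saves, and where the savings end. We consider $n$ agents with $\varepsilon$-quantized preferences over lotteries on two alternatives, and $R\ge3$ rounds of accept/reject queries. At high precision, the optimal query count with $b$ random bits is $\Theta_R(n\varepsilon^{-2/R}2^{-(1-2/R)b})$ for all $b\le\log_2n-\mathcal O(\log\log n)$. With unrestricted randomness, it is $\Theta_R((n/\varepsilon)^{2/R}(\log n)^{\lfloor(R-1)/2\rfloor/R})$. We determine the unrestricted complexity at every other precision as well, apart from an $\mathcal O(\log\log n)$ factor in one narrow range when $R\ge5$. We also show that, from four rounds on, randomization makes finding some consensus lottery strictly cheaper than finding the one most favorable to a given alternative. These two tasks have the same asymptotic cost for deterministic algorithms, and also when rounds are unrestricted.

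## 1 Introduction

A plan that mixes several options may need the approval of every member of a large panel. Choo et al. (2026) model this as the search for a *consensus lottery*: an algorithm proposes distributions over alternatives to individual agents, who accept or reject them. When the panel can be consulted only $R$ times, most proposals must be chosen before the algorithm knows which agents matter.

Suppose, for example, that the decision is what share of traffic to send to a new model. Some reviewers impose a minimum share, and the others impose a maximum. Only the strictest reviewer of each kind affects the outcome. A deterministic procedure can nevertheless be forced to question a constant fraction of the panel in detail. A randomized procedure can use a few detailed answers to dismiss most of the panel.

Anonymous (2026) proves such a separation for two alternatives. Deterministic $R$-round algorithms need $\Theta_R(n\varepsilon^{-2/R})$ queries, whereas $\mathcal O(n+\sqrt n\,\varepsilon^{-2})$ expected queries suffice in three randomized rounds. The randomized lower bound there is $\Omega(n+R\varepsilon^{-2/R})$, and the gap is left open.

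In this paper, we treat randomness as a resource alongside rounds and queries. Our central question is *how many queries a random bit saves*. Answering it also requires knowing where the savings end, and hence closing that gap. The end point turns out to depend on whether the algorithm may choose which consensus lottery to return.

### 1.1 Our Results

All results concern two alternatives and a fixed number $R$ of rounds.

**Each random bit saves a factor of $2^{1-2/R}$.** An algorithm with $b$ random bits needs $\Omega_R(n+n\varepsilon^{-2/R}2^{-(1-2/R)b})$ queries. For $b\le\log_2n-\mathcal O(\log\log n)$, we match this up to a constant factor and an additive $\mathcal O_R(bn)$ (Theorem 4.1). For large panels, about $\frac2{R-2}\log_2(1/\varepsilon)$ bits are necessary and sufficient for $\mathcal O(n)$ queries (Corollary 4.2).

**Where the savings end.** Randomization does not help in two rounds. For $R\ge3$, the randomized complexity is $n+(n/\varepsilon)^{2/R}$ up to logarithmic factors, which we also determine (Theorem 3.1). For instance, three rounds and $\mathcal O(n)$ queries suffice once $n\ge\varepsilon^{-2-\delta}$ for a fixed $\delta>0$, where the earlier algorithm requires $n=\Omega(\varepsilon^{-4})$. At $n=\varepsilon^{-2}$, the earlier three-round bounds were $\Omega(n)$ and $\mathcal O(n^{4/3})$. The answer is $\Theta(n\log n/\log\log n)$.

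**Some consensus is cheaper than a specified one.** The *extreme* consensus lottery gives the first alternative the largest possible probability. At high precision, finding it costs a factor $\Theta_R((\log n)^{\lfloor(R-2)/2\rfloor/R})$ more than finding an arbitrary consensus lottery (Theorem 3.2). Table 1 summarizes this regime.

Table 1: Optimal query counts, up to factors depending on $R\ge3$, when $1/\varepsilon\ge n^{R/2}$ and $n\to\infty$. The first row is due to Anonymous (2026).

| Random bits | Some consensus lottery | Extreme consensus lottery |
|---|---|---|
| None | $n\varepsilon^{-2/R}$ | $n\varepsilon^{-2/R}$ |
| $b$, with $2^b\le n/\ln^9(n+1)$ | $n\varepsilon^{-2/R}2^{-(1-2/R)b}$ | $n\varepsilon^{-2/R}2^{-(1-2/R)b}$ |
| Unrestricted | $(n/\varepsilon)^{2/R}(\log n)^{\lfloor(R-1)/2\rfloor/R}$ | $(n/\varepsilon)^{2/R}(\log n)^{(R-2)/R}$ |

### 1.2 Related Work

**Consensus lotteries and threshold queries.** Choo et al. (2026) introduce the model and study fully adaptive algorithms. The closest work is Anonymous (2026). We use its idea of discarding agents that accept every remaining candidate, and our lower bound for few random bits adapts its deterministic adversary. Its three-round algorithm learns a sample of agents completely. We instead give every agent a few random queries, and we analyze them with a continuous form of the sampling estimates of Clarkson (1995) and Gärtner & Welzl (2001).

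Without a round limit, Gao et al. (1991) show that the extrema of $n$ numbers from a universe of size $M$ take $\Theta(n+\log M)$ unary predicate evaluations. Brânzei et al. (2020) analyze the search for a single value in rounds.

**Randomness in parallel algorithms.** Randomization speeds up parallel selection by comparisons (Valiant, 1975; Reischuk, 1985), and Krizanc (1996) studies trade-offs between parallel time and randomness. In our model two agents cannot be compared directly, so locating a value and identifying its holder compete for the same queries. We borrow two standard techniques: the probabilistic construction of dispersers (Pippenger, 1987; Sipser, 1988), and lower bounds that reveal one layer of a random instance per round (Nemirovski, 1994; Balkanski & Singer, 2018).

## 2 Preliminaries

There are $n\ge2$ agents and two alternatives. An agent accepts a lottery if its expected utility reaches the agent's threshold. Utilities and thresholds are unknown multiples of $\varepsilon$ in $[0,1]$, where $1/\varepsilon\ge2$ is an integer. Each agent accepts exactly one of the two pure lotteries.

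**Endpoints.** Identify a lottery with the probability of the second alternative. Let $\Gamma_\varepsilon$ be the set of fractions in $(0,1]$ with denominator at most $1/\varepsilon$, and let $M=|\Gamma_\varepsilon|=\Theta(\varepsilon^{-2})$. The possible acceptable sets are exactly $[\gamma,1]$ and $[0,1-\gamma]$ for $\gamma\in\Gamma_\varepsilon$ (Anonymous, 2026).

Apply an increasing bijection $[0,1]\to[0,M]$ that sends $\{0\}\cup\Gamma_\varepsilon$ to the integers. Each agent $i$ then has one of two *directions* and an integer *endpoint* $\theta_i$:

- A *lower-bound agent* has $\theta_i\in\{1,\dots,M\}$ and accepts $x$ if and only if $x\ge\theta_i$.
- An *upper-bound agent* has $\theta_i\in\{0,\dots,M-1\}$ and accepts $x$ if and only if $x\le\theta_i$.

Let $v$ be the largest lower endpoint and $u$ the smallest upper endpoint, with $v=0$ or $u=M$ if a direction is absent. The *consensus problem* asks for a point of $[v,u]$. The *extreme consensus problem* asks for $v$. In both, the answer must be NULL when $v>u$.

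**Queries, rounds, and random bits.** A query asks one agent about one real $x\in[0,M]$. A query at $0$ reveals the agent's direction. An $R$-round algorithm asks at most $R$ batches of queries, each chosen using only the answers to earlier batches. Its cost is the worst-case expected number of queries. It is *Las Vegas* if it is always correct. It uses *$b$ random bits* if it is a deterministic function of a uniform seed in $\{0,1\}^b$ and the answers. Computation is free.

We write $[t]=\{1,\dots,t\}$ and $\ell=\ln(n+1)$, and use the following known bounds.

**Fact 2.1** (Anonymous, 2026, Theorems 3.5 and C.6). *Fix $R\ge1$. All endpoints can be learned deterministically in $R$ rounds with $\mathcal O_R(nM^{1/R})$ queries. Every $R$-round consensus algorithm with error at most $1/3$ has cost $\Omega_R(n+M^{1/R})$.*

## 3 Unrestricted Randomness

We first determine the most that randomness can save. For an integer $k\ge1$, define
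$$T_k=(n^2M\ell^k)^{1/R},\qquad F_k=\frac{n\ell}{\ln(1+n\ell/T_k)}.$$
Thus $F_k=\Theta(T_k)$ when $T_k\ge n\ell$, and $F_k=\Theta(n)$ when $T_k\le n^{1-\Omega(1)}$.

**Theorem 3.1.** *For $R=2$, the optimal cost of consensus with error at most $1/3$ is $\Theta(n/\varepsilon)$. Now fix $R\ge3$ and let $k=\lfloor(R-1)/2\rfloor$.*

*(a) There is an $R$-round Las Vegas consensus algorithm with cost $\mathcal O_R(F_k)$.*

*(b) Every $R$-round consensus algorithm with error at most $1/3$ has cost $\Omega_R(F_k)$, except possibly when $k\ge2$ and $n<T_k<n\ell$. In that range its cost is $\Omega_R(F_k/\log(2+\ell))$.*

**Theorem 3.2.** *For every fixed $R\ge3$, statements (a) and (b) hold for the extreme consensus problem with $k=R-2$.*

In particular, as $n\to\infty$, linearly many queries suffice in $R\ge3$ rounds exactly when $\varepsilon^{-2}\le n^{R-2-\Omega(1)}$. We describe the ideas here and give the proofs in Appendix A.

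### 3.1 Finding the Strictest Constraint

**Grid rounds.** Initially all agents are *active*. In a *grid round*, all active lower-bound agents are queried on a common finite grid. If the smallest grid point is below $v$ and the largest is at least $v$, the answers identify consecutive grid points $x<v\le y$. We call $[x,y]$ the *lower cell* and keep active only the agents that reject $x$. An agent with endpoint $v$ always stays active. The *upper cell*, with $x\le u<y$, is defined symmetrically.

If $a$ agents remain in a cell of width $w$, one more round finds $v$ with $a(w+1)$ queries. The aim is therefore to shrink the product $aw$. An evenly spaced grid using $B$ queries guarantees a reduction only by a factor of about $B/a$.

**Probes and anchors.** To do better, we also query each active agent at its own independent uniform *probe* in every interval between consecutive grid points. The *lower anchor* $L$ is the largest point of the lower cell that a lower-bound agent rejects in this round. The *upper anchor* $U$ is the smallest point of the upper cell that an upper-bound agent rejects.

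A point that $t$ agents would reject is unlikely to be much more than $w/t$ above $L$. The next grid should therefore be fine near $L$, and it may be coarse farther away.

**Ladders.** The *$K$-step ladder* at $L$ is
$$\Big\{L+\frac wn\big(e^{i\ell/K}-1\big):i=0,\dots,K\Big\}.$$
It runs from $L$ to $L+w$. The ladder at $U$ is its mirror image, with the width of the upper cell in place of $w$. We use $K(a)=\lceil B/a\rceil$ steps.

For $B\ge n\ell$, a ladder reduces $aw$ by a factor of order $B/\ell$, whatever $a$ is. The first round leaves $aw\le n^2M/B$, so $R-2$ ladder rounds leave about $n^2M\ell^{R-2}/B^{R-1}$. This equals $B$ when $B=T_{R-2}$.

### 3.2 Finding Some Consensus

A consensus algorithm can stop as soon as the two cells separate. Until then, $v$ and $u$ are close, and both anchors help to locate them. A grid whose spacing is proportional to the geometric mean of the distances to the two anchors needs no logarithmic overhead. Algorithm 1 uses such a grid in every second round. Here $a_L$ and $a_U$ count the active agents of each direction.

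**Algorithm 1** Consensus in $R\ge3$ rounds with budget parameter $B\ge n$

1. In round 1, run a grid round with probes, dividing $[0,M]$ into $K(n)$ equal intervals for all agents. Return $0$ if there is no lower-bound agent, and $M$ if there is no upper-bound agent.
2. In each round $r=2,\dots,R-1$, run a grid round with probes, keeping only the grid points in $[L,U]$.
   - *Ladder round* ($R-r$ odd). Direction $X\in\{L,U\}$ uses the union of the $K(a_X)$-step ladders at both anchors.
   - *Quadratic round* ($R-r$ even). Let $K=K(\max\{a_L,a_U\})$. Both directions use the $K$-step ladders at both anchors, together with the points $L+\frac{U-L}2(i/K)^2$ and $U-\frac{U-L}2(i/K)^2$ for $0\le i\le K$.

   Return NULL if a lower-bound agent rejects the grid point $U$ or an upper-bound agent rejects the grid point $L$.
3. After each of rounds $1,\dots,R-1$, let $[x,y]$ and $[x',y']$ be the lower and upper cells, and update the anchors. If $y\le x'$, return $y$. If $y'\le x$ or $U\le L$, return NULL.
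4. In round $R$, query all active agents at every integer in the narrower cell. Return an integer that they all accept, or NULL if there is none.

The lower bounds use nested groups of agents whose endpoints lie in nested windows. A larger group must lie closer to the edge of its window to escape the probes. This leaves $\Theta_R(\log n)$ equally hard choices of size and distance, and the next round must divide its queries among them. Our construction makes such a choice in each of the first $R-2$ rounds for extreme consensus, and in alternate rounds for consensus.

## 4 Bounded Randomness (Number of Bits)

We now limit the seed length. Let
$$D_b=nM^{1/R}\,2^{-(1-2/R)b}.$$

**Theorem 4.1.** *Fix $R\ge3$, and consider $R$-round algorithms with $b$ random bits and error at most $1/3$, for either problem.*

*(a) Every such algorithm has cost $\Omega_R(n+D_b)$.*

*(b) If $2^b\le n/\ell^9$, then for every $h\in[b+1]$ there is such an algorithm that makes $\mathcal O_R((b+1)n/h+2^hD_b)$ queries on every execution.*

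*In particular, the optimal cost is $\Theta_R(D_b)$ whenever $2^b\le n/\ell^9$ and $D_b\ge(b+1)n$.*

At the largest permitted $b$, the upper bound is within a polylogarithmic factor in $n$ of Theorem 3.1. All further bits together therefore save at most such a factor. We have not optimized the exponent 9.

The algorithm replaces probes by finer grids for a few agents chosen by the seed. The lower bound plays against all $2^b$ seeds at once for $R-2$ rounds, and then uses the fact that randomness does not help in two rounds. Appendix B gives both proofs.

**Corollary 4.2.** *Fix $R\ge3$ and $\delta>0$, and let $b^*=\frac2{R-2}\log_2(1/\varepsilon)$. An $R$-round algorithm with error at most $1/3$ and cost $\mathcal O(n)$ needs $b^*-\mathcal O(1)$ random bits. Conversely, $b=\lceil(1+\delta)b^*\rceil$ bits suffice for cost $\mathcal O_{R,\delta}(n)$, provided that $2^b\le n/\ell^9$.*

*Proof.* We have $D_b=\Theta(n2^{(1-2/R)(b^*-b)})$. Apply Theorem 4.1(a), and Theorem 4.1(b) with $h=\lceil\delta b^*/3\rceil$. □

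For example, Anonymous (2026) shows that when $n=\varepsilon^{-4}$, the three-round cost falls from $\Theta(n^{7/6})$ to $\Theta(n)$ under randomization. This fall takes about $\frac12\log_2n$ bits, each saving a factor of $2^{1/3}$.

## 5 Conclusion

For two alternatives and $R$ rounds, each random bit reduces the query count by a factor of $2^{1-2/R}$, until the count is nearly linear or about $\log_2n$ bits have been used. Unrestricted randomness also separates finding some consensus from finding the extreme one.

Several gaps remain. Theorems 3.1 and 3.2 leave a factor $\mathcal O(\log\log n)$ when $k\ge2$ and $n<T_k<n\ell$. Outside the range stated at the end of Theorem 4.1, our bounds for $b$ bits agree only up to polylogarithmic factors in $n$. The $b$-bit algorithm has bounded error and uses a non-explicit table of weights. Finally, our lower bounds extend to more alternatives by duplicating one, but our algorithms are specific to two.

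## References

Anonymous. Query complexity of eliciting consensus lotteries with bounded adaptivity and parallelism. Submission to ICLR 2027, 2026.

Eric Balkanski and Yaron Singer. The adaptive complexity of maximizing a submodular function. In *STOC*, 2018.

Simina Brânzei, Dimitris Paparas, and Nicholas J. Recker. Searching, sorting, and cake cutting in rounds. arXiv:2012.00738, 2020.

Davin Choo, Paul W. Goldberg, and Nicholas Teh. Learning unanimously acceptable lotteries via queries. In *ICML*, 2026. arXiv:2604.17505.

Kenneth L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

Feng Gao, Leonidas J. Guibas, David G. Kirkpatrick, William T. Laaser, and James Saxe. Finding extrema with unary predicates. Technical Report 90-39, University of British Columbia, 1991.

Bernd Gärtner and Emo Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.

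Danny Krizanc. Time-randomness trade-offs in parallel computation. *Journal of Algorithms*, 20, 1996.

Arkadi Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4), 1994.

Nicholas Pippenger. Sorting and selecting in rounds. *SIAM Journal on Computing*, 16(6), 1987.

Rüdiger Reischuk. Probabilistic parallel algorithms for sorting and selection. *SIAM Journal on Computing*, 14(2), 1985.

Michael Sipser. Expanders, randomness, or time versus space. *Journal of Computer and System Sciences*, 36(3), 1988.

Leslie G. Valiant. Parallelism in comparison problems. *SIAM Journal on Computing*, 4(3), 1975.

## A Proofs for Section 3

Once directions are known, the answer at a grid point outside $[0,M]$ is known without a query. Statements about lower-bound agents have mirror images for upper-bound agents, which we use freely.

### A.1 Anchors and ladders

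After a grid round whose lower cell has width $w$ and anchor $L$, we have $L<v\le L+w$. Write
$$d_L(z)=z-L+w/n.$$

**Lemma A.1.** *For each grid round with probes there is a variable $Y_L\ge1$, determined by the instance and the execution through that round, with the following properties. Its conditional expectation given the earlier rounds is at most 2. For every $z\ge L$, if $t$ of the agents left active have lower endpoints above $z$, then $t\,d_L(z)\le Y_Lw$.*

*Proof.* Condition on the earlier rounds. This fixes the lower cell $[x,y]$ and the agents left active. Let $\Psi(z)=\sum_i(\theta_i-z)^+$, summed over these agents.

For $z\in[x,v]$, the event $L\le z$ means that no agent $i$ has its probe in $(z,\theta_i)$. Hence
$$\Pr[L\le z]=\prod_i\Big(1-\frac{(\theta_i-z)^+}w\Big)\le e^{-\Psi(z)/w}.$$
On $[x,v]$, the function $\Psi$ is continuous and decreases strictly to zero. Thus $\Pr[\Psi(L)\ge cw]\le e^{-c}$ for every $c\ge0$, and $\mathbb E[\Psi(L)]\le w$.

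Set $Y_L=1+\Psi(L)/w$. The last claim follows from $t(z-L)\le\Psi(L)$ and $tw/n\le w$. □

Let $\rho=e^{n\ell/B}$ and $a\le n$. Along a $K(a)$-step ladder, $d_L$ grows by the factor $e^{\ell/K(a)}\le e^{a\ell/B}\le\rho$ at each step. Since $e^c-1\le ce^c$, every interval $[x,y]\subseteq[L,L+w]$ with no ladder point in its interior satisfies
$$d_L(y)\le\rho\,d_L(x),\qquad y-x\le\frac{\rho\ell a}B\,d_L(x).\tag{1}$$

### A.2 Upper bounds in Theorems 3.1 and 3.2

Every grid round below uses $\mathcal O(B)$ queries. We show that, for the appropriate $k$, the expected cost of the last round is
$$\mathcal O_R\big(n+\rho^{2R}T_k^R/B^{R-1}\big).\tag{2}$$

This suffices. Put $\eta=\ln(1+n\ell/T_k)$ and $B=4F_k=4n\ell/\eta$. Since $T_k\ge1$, we have $\eta\le2\ell$, so $B\ge n$. Also $\rho=e^{\eta/4}$, and therefore
$$\rho^2T_k=\frac{n\ell\,e^{\eta/2}}{e^\eta-1}=\frac{n\ell}{2\sinh(\eta/2)}\le F_k.$$
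Thus (2) is $\mathcal O_R(F_k)$.

**Extreme consensus.** We find $v$ and $u$ by separate searches run in parallel. A direction found to be absent in round 1 needs no search. To find $v$, start with the grid round of Algorithm 1. The number $a$ of active agents and the cell width $w$ then satisfy $aw\le n^2M/B$.

In each of rounds $2,\dots,R-1$, use the $K(a)$-step ladder at the current anchor, with probes. Suppose the new cell $[x,y]$ has width $w'$ and leaves $a'$ agents. By (1) and Lemma A.1,
$$a'w'\le\frac{\rho\ell a}B\,a'd_L(x)\le\frac{\rho\ell Y_L}B\,aw.$$
In round $R$, query every active agent at every integer of the cell. This finds $v$ with at most $aw+n$ queries. Multiplying the $R-2$ inequalities and taking conditional expectations successively gives (2) with $k=R-2$.

**Correctness of Algorithm 1.** The anchors satisfy $L<v$ and $u<U$. Each NULL rule in steps 2 and 3 therefore implies $u<v$. If step 2 does not stop, then $L<v\le U$ and $L\le u<U$, so both cells exist. If $y\le x'$ in step 3, then $v\le y\le u$.

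In step 4, agents with endpoints $v$ and $u$ are still active. Hence the active agents all accept exactly the points of $[v,u]$. The narrower cell contains $v$ or $u$, so it contains an accepted integer whenever $v\le u$.

**Cost of Algorithm 1.** After a round, let $w_L$ and $w_U$ be the cell widths, and define
$$P=\max\{a_L,a_U\}\sqrt{w_Lw_U},\qquad Q=\sqrt{a_La_U}\,\max\{w_L,w_U\}.$$
Both are at most $n^2M/B$ after round 1. The last round uses at most $2P+n$ queries.

Let $Y=Y_L+Y_U$, with $Y=1$ once the algorithm has stopped. Its conditional expectation is at most 4. Primes on $a$, $w$, $P$ and $Q$ denote values after the next round, assuming that the algorithm continues.

*Ladder rounds.* The preceding round used one grid for both directions. Since the algorithm did not stop, its two cells coincide. Thus $w_L=w_U=w$ and $U-L\le w$.

By symmetry, assume $a'_L\ge a'_U$. Let $[x,y]$ and $[x',y']$ be the new lower and upper cells. Both lie in $[L,L+w]$, and both grids contain a ladder at $L$. Since $x'<y$, (1) gives $d_L(x')\le d_L(y)\le\rho\,d_L(x)$. Applying (1) to each cell,
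$$w'_L\le\frac{\rho\ell a_L}B\,d_L(x),\qquad w'_U\le\frac{\rho^2\ell a_U}B\,d_L(x).$$
Lemma A.1 gives $a'_Ld_L(x)\le Yw$, and so
$$P'\le\frac{\rho^2\ell Y}B\,Q.\tag{3}$$

*Quadratic rounds.* The two new cells coincide; call this cell $[x,y]$. It lies in one half of $[L,U]$. If it lies in the left half, then
$$\sqrt{y-L}-\sqrt{x-L}\le\frac1K\sqrt{\frac{U-L}2}\le\frac{\sqrt{U-x}}K.$$
Multiplying by $\sqrt{y-L}+\sqrt{x-L}$ gives
$$y-x\le\frac2K\sqrt{(y-L)(U-x)}.$$
By symmetry, the same bound holds in the right half.

We have $x<v\le L+w_L$, and $L+w_L$ is either a grid point or larger than $U$. Hence $y\le L+w_L$. By (1) and Lemma A.1,
$$y-L\le\rho\,d_L(x)\le\rho Yw_L/a'_L.$$
Symmetrically, $U-x\le\rho Yw_U/a'_U$. Since $1/K\le\max\{a_L,a_U\}/B$, we obtain
$$Q'\le\frac{2\rho Y}B\,P.\tag{4}$$

Rounds $2,\dots,R-1$ alternate between the two types and end with a ladder round. Exactly $k=\lfloor(R-1)/2\rfloor$ of them are ladder rounds. Chaining (3) and (4) and taking conditional expectations gives (2). □

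### A.3 A lemma for randomized lower bounds

An algorithm is *capped at $q$* if, whatever answers it receives, it returns NULL rather than exceed $q$ queries. Suppose an algorithm has error at most $1/3$. By Markov's inequality, capping it at twelve times its cost, or higher, leaves error at most $5/12$. This uses no extra randomness.

Call a random instance $I$ *$H$-hard* if there are $\sigma$-fields $\mathcal F_0\subseteq\dots\subseteq\mathcal F_R$ and instances $I_1,\dots,I_R$, with $I_r$ determined by $\mathcal F_r$, such that:

1. For every $r\in[R]$ and every fixed query, the probability given $\mathcal F_{r-1}$ that $I$ and $I_r$ answer it differently is at most $4/H$.
2. Given $\mathcal F_R$, every fixed output is correct for $I$ with probability at most $1/2$.

**Lemma A.2.** *If an $R$-round algorithm capped at $q$ has error at most $5/12$ on an $H$-hard random instance, then $q\ge H/48$. Consequently, error at most $1/3$ requires cost $\Omega(H)$.*

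*Proof.* Fix the algorithm's randomness. Consider a simulated execution in which round $r$ is answered according to $I_r$, returning NULL if the algorithm's next step is undefined.

The batch in round $r$ is determined by $\mathcal F_{r-1}$. By property 1, the probability that some simulated answer differs from that of $I$ is at most $4q/H$. If none differs, the real and simulated executions coincide.

The simulated output is determined by $\mathcal F_R$, so it is correct with probability at most $1/2$. Averaging over the algorithm's randomness gives $7/12\le1/2+4q/H$. □

**Nested instances.** Both of our constructions choose windows $W_0\supseteq\dots\supseteq W_{R-1}$, which are intervals with integer ends in $[1,M-1]$. We write $|W|$ for the length of $W$. They also choose sets $G_0\supseteq\dots\supseteq G_R$ of lower-bound agents and $G'_0\supseteq\dots\supseteq G'_R$ of upper-bound agents.

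The sizes $g_r=|G_r|$ and $g'_r=|G'_r|$ start at $p\le n/2$ and end at 1. Given all the sizes, each set is a uniform subset of its predecessor, independently of the windows. The other $n-2p$ agents are fixed and accept all of $W_0$.

Choose a uniform integer $z$ with $[z,z+1]\subseteq W_{R-1}$, and a fair bit $\xi$. Define $I$ as follows.

- Agents in $G_r\setminus G_{r+1}$ have endpoint $\min W_r$.
- Agents in $G'_r\setminus G'_{r+1}$ have endpoint $\max W_r$.
- The agent in $G_R$ has endpoint $z+\xi$, and the agent in $G'_R$ has endpoint $z$.

For $r<R$, obtain $I_r$ from $I$ by moving all of $G_r$ to $\min W_r$ and all of $G'_r$ to $\max W_r$. Obtain $I_R$ by setting $\xi=0$. Let $\mathcal F_r$ record the windows and sets with index at most $r$, and let $\mathcal F_R$ also record $z$.

The instance $I$ is feasible exactly when $\xi=0$, so property 2 holds. For extreme consensus we may instead use the *one-sided variant*, in which every upper endpoint is $\max W_0$. The answer is then $z+\xi$, and property 2 again holds.

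In round $R$, answers can differ only for the agent in $G_R$ at a point of $[z,z+1)$. Property 1 therefore holds for $r=R$ whenever
$$g_{R-1}|W_{R-1}|\ge H/4.\tag{5}$$

We say that $W$ is *placed uniformly* in an interval $V$, with $|W|\le|V|/2$, if its position is uniform among all integer positions inside $V$. For any fixed $x$ and positive integer $d$,
$$\Pr\big[x\in[\min W,\min W+d)\big]\le2d/|V|.\tag{6}$$
The same bound holds for $(\min W,\min W+d]$.

### A.4 High precision

**Lemma A.3.** *Let $R\ge2$. Let $k=\lfloor(R-1)/2\rfloor$ for consensus and $k=R-2$ for extreme consensus. Suppose $p\le n/2$, $J$ and $H$ are powers of two with $2^{R^2(J-1)}\le p$ and $H\ge2pJ$. Then there is an $H$-hard instance in any window $W_0$ of length*
$$|W_0|=\frac{2^{R-2}H^R}{p^2J^k}.$$

*Proof.* **Hidden scales.** Let $\mathcal H=\{R-2,R-4,\dots\}\cap[R-2]$ for consensus. For extreme consensus, let $\mathcal H=[R-2]$ and use the one-sided variant. In both cases $|\mathcal H|=k$.

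Put $J_r=J$ for $r\in\mathcal H$ and $J_r=1$ for every other integer $r$. Choose the values $j_r\in\{0,\dots,J_r-1\}$ independently and uniformly.

**Sizes.** Let $E=2^{R(J-1)}$. For $1\le r\le R-1$, set
$$g'_r=p/E^{r-1},\qquad g_r=g'_r\,2^{j_{r-1}+j_{r-3}+\cdots}.$$
These are positive integers. We have $g_1=p$, and $g_r\le Eg'_r=g'_{r-1}\le g_{r-1}$ for $2\le r\le R-1$, so the sizes are nonincreasing.

For $1\le r\le R-1$, define
$$\pi_r=2^{-j_r}g_{r+1}/g_{r-1}.$$
Then $\pi_r=g'_{r+1}/g'_{r-1}$ for $r\le R-2$, and $\pi_{R-1}=1/g_{R-2}$. Thus $\pi_r\ge1/p$, and $\pi_r$ is determined by $\mathcal F_{r-1}$. For consensus, the choice of $\mathcal H$ gives $g_{R-2}=g'_{R-2}$, so $\pi_r=g'_{r+1}/g'_{r-1}$ holds for $r=R-1$ as well.

**Windows.** Let $V_0=W_0$. For $r=1,\dots,R-1$, place $W_r$ uniformly in $V_{r-1}$, with
$$|W_r|=\frac{J_{r-1}}{H\pi_r}|V_{r-1}|\le\frac{|V_{r-1}|}2.$$
For $1\le r\le R-2$, let
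$$V_r=\big[\min W_r+2^{-j_r-1}|W_r|,\ \min W_r+2^{-j_r}|W_r|\big].$$
Different values of $j_r$ give intervals $V_r$ with disjoint interiors. Multiplying the length ratios,
$$|W_{R-1}|=|W_0|\frac{J^k}{2^{R-2}H^{R-1}}\prod_{r=1}^{R-1}\frac{g_{r-1}}{g_{r+1}}=|W_0|\frac{J^kp^2}{2^{R-2}H^{R-1}g_{R-1}}=\frac H{g_{R-1}}.$$
This proves (5). All lengths are powers of two and at least $H/p\ge2$, so all ends are integers.

**Rounds $r<R$.** Fix a query at $x$ and condition on $\mathcal F_{r-1}$. The values $j_{r-1}$ and $j_r$ are still independent and uniform. Given them, $G_{r+1}$ is a uniform subset of $G_{r-1}$, independent of the position of $W_r$.

A lower-bound agent can answer differently in $I$ and $I_r$ only if it lies in $G_{r+1}$ and
$$x\in\big[\min W_r,\ \min W_r+2^{-j_r}|W_r|\big).$$
Given $j_{r-1}$ and $j_r$, (6) bounds the probability of this event by
$$2^{j_r}\pi_r\cdot\frac{2\cdot2^{-j_r}J_{r-1}}{H\pi_r}=\frac{2J_{r-1}}H.$$
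The probability is zero unless $x\in[\min V_{r-1},\max V_{r-1})$. That holds for at most one of the $J_{r-1}$ values of $j_{r-1}$. Averaging gives at most $2/H$.

Upper-bound agents matter only for consensus. Such an agent must lie in $G'_{r+1}$, which has probability at most $\pi_r$, and $x$ must lie in $(\min W_r,\max W_r]$. The same calculation gives $2/H$. □

### A.5 Lower precision

The second construction uses fewer scales, spaced more widely, so that the next round is unlikely to query the relevant agent at the right scale at all.

**Lemma A.4.** *For fixed $R\ge3$, consensus with error at most $1/3$ has cost $\Omega_R\big(n\ell/\log(2+n\ell/T_1)\big)$.*

*Proof.* If $M=2$, the claimed bound is $\mathcal O_R(n)$ and follows from Fact 2.1. Otherwise, let $p$ be the largest power of two at most $n/2$. Let $\lambda$ be the least power of two with
$$\lambda\ge2+\frac{n^{R-2}(2\ell)^{R-1}}{M-2}.$$
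Since $(n\ell/T_1)^R=n^{R-2}\ell^{R-1}/M$, it suffices to prove the bound $\Omega_R(n\ell/\log\lambda)$. If $\lambda^3>p$, this again follows from Fact 2.1.

Otherwise, let $J\ge2$ be the largest power of two with $\lambda^{J+1}\le p$, and put $H=pJ=\Omega(n\ell/\log\lambda)$. We construct an $H$-hard nested instance.

Take $|W_0|=H^{R-2}J/\lambda$. This is at most $M-2$ because $J\le2\ell$. Place each of $W_1,\dots,W_{R-2}$ uniformly in its predecessor. The length ratio is $1/H$ for the first $R-3$ of these windows and $1/J$ for the last, so $|W_{R-2}|=H/\lambda$. Choose $j\in[J]$ uniformly and set
$$W_{R-1}=\big[\min W_{R-2}+\lambda^{-j}|W_{R-2}|,\ \min W_{R-2}+\lambda^{1-j}|W_{R-2}|\big].$$
Its ends are integers because $\lambda^{J+1}\le p$.

Let $g_r=g'_r=p$ for $r\le R-2$, and let $g_{R-1}=\lambda^j$ and $g'_{R-1}=1$. Then $g_{R-1}|W_{R-1}|=(\lambda-1)H/\lambda$, which gives (5). It remains to check property 1 for $r<R$.

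- In a round $r\le R-3$, a differing answer requires a point in the relevant half-open version of $W_r$. By (6), this has probability at most $2/H$.
- In round $R-2$, the agents in $G_R\cup G'_R$ contribute at most $\frac1p\cdot\frac2J=\frac2H$. An agent in $G_{R-1}\setminus G_R$ answers differently only in the leftmost $\lambda^{-j}$ fraction of $W_{R-2}$. This contributes at most $\frac{\lambda^j}p\cdot\frac{2\lambda^{-j}}J=\frac2H$.
- In round $R-1$, the agent must lie in $G_R\cup G'_R$, and the point must lie in the relevant half-open version of $W_{R-1}$. The latter holds for at most one $j$, so the probability is at most $1/(pJ)=1/H$.

Lemma A.2 completes the proof. □

### A.6 Lower bounds in Theorems 3.1 and 3.2

Fact 2.1 gives all the claimed bounds when $n$ or $M$ is bounded in terms of $R$. We therefore assume that both are large.

**Two rounds.** Apply Lemma A.3 with $J=1$. Take $p$ to be the largest power of two at most $n/2$, and $H/p$ the largest power of two at most $\sqrt{M-2}$. Lemma A.2 gives cost $\Omega(n\sqrt M)=\Omega(n/\varepsilon)$. Fact 2.1 gives the matching upper bound.

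**The case $R\ge3$ and $T_k\ge n\ell$.** Let $c\le1/2$ be a small positive constant depending on $R$. Take $p$ to be the largest power of two at most $cn$, and $J$ the largest power of two with $2^{R^2(J-1)}\le p$. For large $n$ we have $c_1\ell\le J\le\ell$, where $c_1>0$ depends on $R$ but not on $c$.

Let $H$ be the largest power of two with $2^{R-2}H^R\le(M-2)p^2J^k$. Then
$$H\ge c_2c^{2/R}T_k\ge c_2c^{2/R}n\ell,$$
where $c_2>0$ also does not depend on $c$. Since $2/R<1$, a small enough $c$ gives $H\ge2cn\ell\ge2pJ$. Lemmas A.2 and A.3 give cost $\Omega_R(T_k)=\Omega_R(F_k)$.

**The case $R\ge3$ and $T_k<n\ell$.** Lemma A.4 applies to both problems, because the extreme consensus lottery is a consensus lottery. Put $X=n\ell/T_k>1$, so that $n\ell/T_1=X\ell^{(k-1)/R}$.

If $k=1$ or $T_k\le n$, then $n\ell/T_1\le X^2$, and Lemma A.4 gives $\Omega_R(F_k)$. Otherwise $X<\ell$, so $n\ell/T_1\le\ell^2$. Lemma A.4 then gives $\Omega_R(n\ell/\log(2+\ell))$, while $F_k\le n\ell/\ln2$. □

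## B Proofs for Section 4

Throughout this section, $s=2^b$ is the number of seeds.

### B.1 Proof of Theorem 4.1(a)

It suffices to consider consensus. Fact 2.1 gives the term $n$. Cap the algorithm at $q$, the larger of $n$ and twelve times its cost. We show that $q=\Omega_R(D_b)$. The first $R-2$ rounds adapt the adversary of Anonymous (2026, Lemma C.7).

Let $p_0=\lfloor n/2\rfloor$ and $K=\lceil4Rsq/p_0\rceil$. Let $p$ be the largest power of two at most $\lceil p_0/2\rceil$, and $H$ the least power of two exceeding $48q$. Suppose, for a contradiction, that
$$K^{R-2}H^2/p^2\le M-2.$$
Start with a window in $[1,M-1]$ whose length is the left side, and with $p_0$ *free* agents of each direction. Any remaining agent is fixed and accepts the window. We maintain two properties:

- Every fixed agent accepts the whole current window.
- Every assignment of endpoints in the current window to the free agents agrees with all answers given so far, under every seed.

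In each of the first $R-2$ rounds, collect the batches of all $s$ seeds. They contain at most $sq$ queries. Divide the window into $K$ equal closed parts. Each point lies in at most two parts, so some part receives at most $2sq/K\le p_0/(2R)$ queries.

Fix every free agent that is queried in this part. Its endpoint is the left end of the old window for a lower-bound agent, and the right end otherwise. The answers of every other free agent are the same for all endpoints in the part. Give these answers, answer the fixed agents truthfully, and make the part the new window. Both properties are preserved.

After $R-2$ rounds, more than $p_0/2$ agents of each direction are free, and the window has length $H^2/p^2$. Keep $p$ free agents of each direction, and fix the others to accept the window. Draw the free endpoints from the two-round $H$-hard instance of Lemma A.3, with $J=1$.

Every resulting instance agrees with the recorded answers. The last two rounds thus form a two-round algorithm, capped at $q<H/48$, with error at most $5/12$ on this instance. This contradicts Lemma A.2.

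Hence $M<2+K^{R-2}H^2/p^2=\mathcal O_R(s^{R-2}(q/n)^R)$, which gives $q=\Omega_R(D_b)$. □

### B.2 A table of weights

The seed assigns a weight to each agent. For any ordering of the agents, we need every prefix to have small total weight and yet contain a heavy agent. Write $\mu_t=\ln(en/t)$.

**Lemma B.1.** *For $s\le n$, there are positive integers $\kappa_{i\sigma}$, for $i\in[n]$ and $\sigma\in[s]$, with the following property. For every ordering of the agents, at least $5/6$ of the seeds $\sigma$ satisfy*
$$\sum_{i\in A}\kappa_{i\sigma}=\mathcal O(t\mu_t^2),\qquad\min_{i\in A}\frac1{\kappa_{i\sigma}}=\mathcal O\Big(\mu_t^5\Big(\frac1s+\frac1t\Big)\Big)\tag{7}$$
*simultaneously for all $t\in[n]$, where $A$ consists of the first $t$ agents. The constants are absolute.*

*Proof.* It suffices to treat $t\in\mathcal T=\{\lceil n/2^i\rceil:i\ge0\}$. For any other $t$, use the next larger member of $\mathcal T$ for the first bound and the next smaller member for the second.

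Put $\varphi_t=1/(48\mu_t^2)$. For $t=\lceil n/2^i\rceil$ with $1\le i\le\lceil\log_2n\rceil$, we have $\mu_t\ge1+(i-1)\ln2$. Hence $\sum_{t\in\mathcal T}\varphi_t\le(2+1/\ln2)/48<1/12$.

Let each agent rank the seeds uniformly at random, independently of the others. If agent $i$ ranks $\sigma$ in position $j$, set
$$\kappa_{i\sigma}=\Big\lceil\frac s{j\ln^2(ej)}\Big\rceil.$$
Each agent's average weight over the seeds is at most $1+\sum_{j\ge1}1/(j\ln^2(ej))\le3$. By Markov's inequality, any set of $t$ agents has total weight above $3t/\varphi_t$ for at most a $\varphi_t$ fraction of the seeds. This gives the first bound.

For the second, put $m_t=\min\{s,\lceil(\mu_t+1+s/t)/\varphi_t\rceil\}$. Fix $t$ agents and a set of at least $\varphi_ts$ seeds. Consider the event that none of these agents ranks any of these seeds in its first $m_t$ positions. It is impossible if $m_t=s$. Otherwise its probability is at most
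$$(1-\varphi_t)^{tm_t}\le e^{-t\mu_t-t-s}.$$
There are at most $\binom nt2^s\le e^{t\mu_t+s}$ such choices, and $\sum_{t\ge1}e^{-t}<1$. We may therefore fix rankings for which none of these events occurs.

For any $t\in\mathcal T$ and any $t$ agents, all but a $\varphi_t$ fraction of the seeds now give one of these agents weight at least $s/(m_t\ln^2(em_t))$. Here $m_t=\mathcal O(\mu_t^3(1+s/t))$, and $\ln(em_t)=\mathcal O(\mu_t)$ because $s\le n$. This gives the second bound.

For a fixed ordering, the total fraction of excluded seeds is at most $2\sum_{t\in\mathcal T}\varphi_t<1/6$. □

### B.3 Proof of Theorem 4.1(b)

We find $v$ and $u$ by separate searches that share one seed $\sigma$, and describe the search for $v$. For the analysis, order the lower-bound agents by decreasing endpoint, and put the upper-bound agents after them. The active set is always a prefix of this ordering.

At least $2/3$ of the seeds satisfy (7) both for this ordering and for the corresponding ordering in the search for $u$. We bound the number of queries for these seeds and cap the algorithm at that bound. Write $\kappa_i=\kappa_{i\sigma}$, and let $B=n+2^hD_b$.

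**The algorithm.** The first $R-1$ rounds are grid rounds. In place of probes, each active agent $i$ is queried at the points that divide every grid interval into $\kappa_i$ equal parts. The anchor $L$ is defined as before. If the cell has width $w$, every agent left active satisfies
$$\theta_i\le L+w/\kappa_i.\tag{8}$$

In each round, let $\kappa$ be the total weight of the active agents, and put $K=\lceil B/\kappa\rceil$. Round 1 divides $[0,M]$ into $K$ equal intervals for all agents. If it shows that there is no lower-bound agent, this search ends with $v=0$.

In later grid rounds, use the coordinate
$$\zeta(z)=1+s(z-L)/w.$$
For $j=1,\dots,\lceil(b+1)/h\rceil$, divide the range $2^{h(j-1)}\le\zeta\le2^{hj}$ into $\lceil K/j^2\rceil$ equal intervals. These ranges cover $[L,L+w]$, since $s+1\le2^{b+1}$. Round $R$ queries the active agents at every integer in the cell, which finds $v$.

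**Cost of the grid rounds.** Each grid has $\mathcal O(K+(b+1)/h)$ intervals. By (7) with $t=n$, we have $\kappa=\mathcal O(n)$. A grid round therefore uses $\mathcal O(B+(b+1)n/h)$ queries.

**Cost of the last round.** After round 1, $aw\le nM/K=\mathcal O(n^2M/B)$. Consider a later grid round that starts with $a$ agents and width $w$. Suppose it leaves $t\le a$ agents in a cell $[x,y]$ of width $w'$.

Each of these $t$ agents has $\theta_i>x$. Thus (7) and (8) give
$$\zeta(x)=\mathcal O\big(\mu_t^5(1+s/t)\big).$$
The cell lies in a range with index $j\le1+\log_2\zeta(x)=\mathcal O(\mu_t)$. Hence
$$w'\le\frac ws\cdot\frac{2^h\zeta(x)j^2}K=\mathcal O\Big(\frac{2^hw\mu_t^7}K\Big(\frac1s+\frac1t\Big)\Big).$$
By (7) and $\mu_a\le\mu_t$, we also have $1/K\le\kappa/B=\mathcal O(a\mu_t^2/B)$. Therefore
$$tw'=\mathcal O\Big(2^h\mu_t^9\Big(\frac ts+1\Big)\frac{aw}B\Big)=\mathcal O\Big(\frac{2^hn}{sB}\,aw\Big).$$
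The last step uses $t\mu_t^9=\mathcal O(n)$ and $\mu_t^9=\mathcal O(\ell^9)=\mathcal O(n/s)$.

After $R-2$ such rounds, the last round uses at most
$$n+\mathcal O_R\Big(\frac{n^2M}B\Big(\frac{2^hn}{sB}\Big)^{R-2}\Big)=n+\mathcal O_R\Big(\frac{2^{h(R-2)}D_b^R}{B^{R-1}}\Big)=\mathcal O_R(B)$$
queries. The total is $\mathcal O_R((b+1)n/h+2^hD_b)$. For at least $2/3$ of the seeds, the algorithm finds both $v$ and $u$ within this bound, and so solves either problem. □
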